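# Alternating Minimization for Minmax Offline Reinforcement Learning Squares the Error Amplification

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The minmax variant of offline reinforcement learning optimizes jointly over a value class and a helper class. We ask what can be achieved by minimizing over one class at a time. Let $C$ be the concentrability coefficient, $\gamma$ the discount factor, and $\epsilon$ a bound on the squared approximation errors. The exact minmax solution is known to have suboptimality of order $\frac{\sqrt C}{1-\gamma}\sqrt\epsilon$. We give an alternating algorithm for general, possibly nonconvex, classes that attains order $\frac{C}{(1-\gamma)^2}\sqrt\epsilon$ in $\tilde O(1/\epsilon)$ rounds. We then show that this squared factor is optimal up to logarithms. Improving it requires a number of minimizations proportional to the size of the value class, however much data is available.

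**INDEX TERMS** Offline reinforcement learning, oracle complexity, statistical learning.

## I. INTRODUCTION

Offline reinforcement learning (ORL) seeks a good policy from logged transitions. Fitted Q iteration (FQI) reduces this task to a sequence of regressions, but its guarantees require the value class $\mathcal F$ to be nearly closed under the Bellman operator [2], [3]. The minmax variant [3], [4] needs less: $\mathcal F$ must contain one function with a small Bellman residual, and a separate helper class $\mathcal G$ must approximate the Bellman images of $\mathcal F$.

The statistical behavior of the minmax estimator is well understood. Regatti and Gupta [1] analyze it for general classes and state-dependent action sets. Reference [5] shows that its error grows only linearly with the horizon, [6] gives bounds in terms of local Rademacher complexity, and [7] shows that the horizon dependence of [5] is optimal. All of these guarantees concern an exact solution of the minmax problem. The actor-critic method of [8] also calls a minmax subroutine.

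The experiments in [1], on the other hand, alternate between a minimization over $\mathcal G$ and a minimization over $\mathcal F$. This raises a question: *if we can minimize over each class separately, how much of the minmax guarantee can we recover?*

In this work, we determine the optimal dependence on the approximation error, up to logarithms. A suitable alternating scheme succeeds in a number of rounds that does not depend on the classes. It multiplies the approximation error by the square of the factor for the exact solution, and no method short of essentially enumerating $\mathcal F$ does better. To our knowledge, neither a polynomial upper bound nor such a lower bound was known in this setting. For comparison, solving a general zero-sum game with best-response oracles takes time polynomial in the number of strategies [9].

### A. NOTATION

We write $a_+=\max\{a,0\}$ and $[m]=\{1,\dots,m\}$. The $L^p(\mu)$ norm is $\|\cdot\|_{p,\mu}$. The letter $K$ denotes an absolute constant that may change between statements, and $\tilde O$, $\tilde\Omega$ hide logarithmic factors.

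## II. PROBLEM FORMULATION

Consider an MDP $(\mathcal S,\mathcal A,R,P,\gamma)$ with initial distribution $\eta_{\rm init}$ and feasible action sets $\Gamma(s)$. Let $\mathcal B$ be the set of feasible pairs $x=(s,a)$, and let $H=1/(1-\gamma)$. We scale the rewards to lie in $[0,1/H]$, so that all values lie in $[0,1]$. For $f:\mathcal B\to\mathbb R$, let $\pi_f$ be a greedy policy, and set

$$V_f(s)=\max_{a\in\Gamma(s)}f(s,a),\qquad \mathcal Tf(x)=R(x)+\gamma\,\mathbb E_{s'\sim P(x)}V_f(s').$$

The expected return of a policy $\pi$ is $v^\pi$, the optimal return is $v^*$, and the optimal Q function is $Q^*=\mathcal TQ^*$.

### A. DATA AND THE MINMAX PROBLEM

The dataset $D$ consists of $n$ i.i.d. tuples $(x,r,s')$ with $x\sim\mu$, $r=R(x)$ and $s'\sim P(x)$. The distribution $\mu$ is unknown. As in [3], [5], it need not be stationary for any policy.

Let $\mathcal F$ and $\mathcal G$ be classes of continuous functions from $\mathcal B$ to $[0,1]$. Let $\mathcal L_D(g,f)$ be the average of $(g(x)-r-\gamma V_f(s'))^2$ over $D$. The minmax estimator is

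$$\widehat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal G}\ \mathcal L_D(f,f)-\mathcal L_D(g,f).\tag{1}$$

Its accuracy is governed by

$$\epsilon_{\mathcal F}=\inf_{f\in\mathcal F}\|f-\mathcal Tf\|_{2,\mu}^2,\qquad \epsilon_{\mathcal F,\mathcal G}=\sup_{f\in\mathcal F}\inf_{g\in\mathcal G}\|g-\mathcal Tf\|_{2,\mu}^2 .$$

In a *call* to a class, the learner submits a loss and receives one minimizer from that class. If $|\mathcal F|=N$, then (1) can be solved with $N$ calls to $\mathcal G$. We want a number of calls that does not grow with $N$.

### B. KEY DIFFICULTIES AND SOLUTION APPROACH

The alternation in [1, Sec. V-A], with exact minimizations, is

$$g_t=\arg\min_{g}\mathcal L_D(g,f_{t-1}),\qquad f_t=\arg\min_f\ \mathcal L_D(f,f)-\mathcal L_D(g_t,f).$$

It can fail with one state and one action. Take $Q^*=1/2$ and $\mathcal F=\mathcal G=[0,1]$. The second objective is a quadratic in $f$ with leading coefficient $1-2\gamma$. For $\gamma>1/2$, every $f_t$ is therefore $0$ or $1$.

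We do not try to make the iterates converge. We use the fact, familiar from the linear programming approach [10], that $Q^*$ is the smallest function satisfying $Q\ge\mathcal TQ$. Our output is a softened lower envelope of the iterates. A bonus in the loss pushes this envelope down to $Q^*$. Multipliers keep it an approximate solution of $Q\geq \mathcal TQ$: for each pair $x$ and level $c$, they control the sum of the Bellman residuals of those iterates with $f_t(x)\le c$.

This last requirement is a one-sided form of calibration [11]. Bellman calibration in [12] averages the residual of one predictor over states, whereas we average over iterates at a fixed pair. Weighted residual tests appear in [5], and our multiplicative update is the Prod rule of [13]. Table 1 compares the resulting guarantees.

**TABLE 1.** Suboptimality with sufficient data when $\epsilon_{\mathcal F},\epsilon_{\mathcal F,\mathcal G}\le\epsilon$.

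| Work | Optimization required | Allows $\mathcal G\ne\mathcal F$ | Suboptimality |
|---|---|---|---|
| FQI [2], [3] | Regressions | No | $O(\sqrt CH^2\sqrt\epsilon)$ |
| [1], [3] | Solution of (1) | Yes | $O(\sqrt CH^2\sqrt\epsilon)$ |
| [5] | Solution of (1) | Yes | $O(\sqrt CH\sqrt\epsilon)$ |
| Theorem 1 | $\tilde O(1/\epsilon)$ calls | Yes | $O(CH^2\sqrt\epsilon)$ |
| Theorem 2 | Any $N/16$ calls | Yes | $\tilde\Omega(\min\{1,CH^2\sqrt\epsilon\})$ |

### C. THE ALGORITHM

Given $\epsilon>0$, set

$$\zeta=\sqrt\epsilon,\quad \lambda=11H\zeta,\quad \theta=\zeta^2/\lambda,\quad J=\lceil1/\zeta\rceil,\quad m=\lceil\zeta^{-2}\log(J/\zeta)\rceil .$$

We assume $\lambda\le1$, since otherwise the bounds of Theorem 1 are trivial. The level $c$ ranges over the grid $\{1/J,2/J,\dots,1\}$.

Split the data into blocks $D_1,D_1',\dots,D_m,D_m'$ of size $b=\lfloor n/(2m)\rfloor$. Initialize $w_1(x,c)=\zeta/J$ and $\ell_1(x)=1+2\lambda$. For $t=1,\dots,m$, do the following.

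1) **Call to $\mathcal F$.** Let $U_t(x,v)=\min\{1,\sum_{c\ge v}w_t(x,c)\}$, and define

$$h_{t,f}=U_t(x,f(x))\big(r+\gamma V_f(s')-f(x)\big),\qquad \phi_{t,f}=U_t(x,f(x))^2+\theta\,(\ell_t(x)-f(x))_+ .$$

Choose $f_t\in\mathcal F$ to minimize the average of $h_{t,f}-\phi_{t,f}$ over $D_t$.

2) **Call to $\mathcal G$.** Choose $g_t\in\arg\min_{g\in\mathcal G}\mathcal L_{D_t'}(g,f_t)$.

3) **Update.** With $u_t(x)=U_t(x,f_t(x))$ and $z_t=g_t-f_t-2u_t$, set

$$w_{t+1}(x,c)=w_t(x,c)\big(1+\zeta z_t(x)\mathbf 1\{f_t(x)\le c\}\big),\qquad \ell_{t+1}=\min\{\ell_t,f_t\}+2\lambda .$$

The output is the continuous function

$$\widehat Q(x)=\min_{\emptyset\ne I\subseteq[m]}\frac{m\lambda+\sum_{t\in I}f_t(x)}{|I|}.\tag{2}$$

As in the alternation of [1], the first loss depends on $f$ only through $f(x)$ and $V_f(s')$ at the sample points, and it need not be convex. At any $x$, the values of $w_t$ and $\ell_t$ can be computed from the stored iterates in $O(mJ)$ operations, and (2) can be computed by sorting.

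## III. ASSUMPTIONS AND MAIN RESULTS

*Assumption 1 (Regularity):* The set $\mathcal B$ is compact in a Euclidean space, $R$ is continuous, and $P$ is weakly continuous. The empirical minima are attained, and all selections and suprema below are measurable.

A distribution $\nu$ on $\mathcal B$ is *admissible* if it is the law of the state-action pair at some time step, under some possibly nonstationary policy started from $\eta_{\rm init}$.

*Assumption 2 (Concentrability):* Every admissible $\nu$ satisfies $\nu\le C\mu$.

*Assumption 3 (Capacity):* The classes $\mathcal F$, $\mathcal G$ and $\{V_f:f\in\mathcal F\}$ have pseudo-dimension at most $d$, where $d\ge1$.

**Theorem 1 (Error bound for alternating minimization):** Let Assumptions 1–3 hold, and let $\epsilon\ge\max\{\epsilon_{\mathcal F},\epsilon_{\mathcal F,\mathcal G}\}$ and $\delta\in(0,1)$. Suppose that

$$n\ge \frac{K\log(1/\epsilon)}{\epsilon^2}\Big(d\log\frac d\epsilon+\log\frac1\delta\Big).$$

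The algorithm makes $m=O(\epsilon^{-1}\log(1/\epsilon))$ calls to each class, and with probability at least $1-\delta$,

$$\sup_{\nu\text{ admissible}}\|\widehat Q-Q^*\|_{1,\nu}\le\frac{800\,C}{1-\gamma}\sqrt\epsilon,\qquad v^*-v^{\pi_{\widehat Q}}\le\frac{800\,C}{(1-\gamma)^2}\sqrt\epsilon .$$

For the lower bound we allow a much stronger learner. A *$q$-call learner* receives $\mathcal B$, $R$, $\gamma$, $\eta_{\rm init}$, the dataset, and the complete list of functions in $\mathcal F$. It may randomize and compute without limit. It accesses $\mathcal G$ through at most $q$ adaptive calls, in which the loss may be any real-valued functional and ties are broken by a fixed order. It returns a stationary, possibly stochastic, policy $\widehat\pi$.

**Theorem 2 (The squared factor is necessary):** There is an absolute constant $K$ for which the following holds. Let $C\ge2$ and $\Lambda=\log(CH)$, and suppose that $H\ge K\Lambda$, $C\ge K\Lambda^3$ and $N\ge e^{K\Lambda^2}$. For every $\epsilon>0$, every $n$ and every $(N/16)$-call learner, there is a finite instance with at most two actions per state that satisfies Assumption 2 and

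$$|\mathcal F|=N,\qquad|\mathcal G|\le2N,\qquad\epsilon_{\mathcal F}\le\epsilon,\qquad\epsilon_{\mathcal F,\mathcal G}=0,$$

and on which

$$\mathbb E\big[v^*-v^{\widehat\pi}\big]\ge\frac1{K\Lambda^{5/2}}\min\Big\{1,\ \frac{C}{(1-\gamma)^2}\sqrt\epsilon\Big\}.$$

#### 1) DEPENDENCE ON $C$ AND $\gamma$

For finite classes, the analysis of [5] bounds the suboptimality of (1), with probability $1-\delta$, by

$$K\sqrt C\,H\sqrt{\epsilon_{\mathcal F}+\epsilon_{\mathcal F,\mathcal G}+n^{-1}\log(|\mathcal F||\mathcal G|/\delta)} .$$

Theorems 1 and 2 replace $\sqrt CH$ by its square. For example, let $\sqrt\epsilon=1/(CH^2)$ and let $n$ be large. Then $N$ calls give suboptimality $O(1/(\sqrt CH))$, while $N/16$ calls cannot guarantee less than order $\Lambda^{-5/2}$.

#### 2) DEPENDENCE ON THE FUNCTION CLASSES

The classes affect the sample size but not the number of rounds. The instances of Theorem 2 have $d\le\log_2(2N)$. Improving on Theorem 1 by more than logarithmic factors thus requires a number of calls exponential in $d$.

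## IV. PROOF OF THEOREM 1

### A. PROOF OUTLINE

Fix $f^*\in\mathcal F$ with $\|f^*-\mathcal Tf^*\|_{2,\mu}^2\le2\zeta^2$. We show that the inequalities $\mathcal T\widehat Q\le\widehat Q\le f^*$ hold approximately under $\mu$. Section IV-B establishes deterministic bounds at each pair $x$. Section IV-C combines them with the optimality of the two calls. Section IV-D propagates the errors through the MDP.

### B. POINTWISE BOUNDS

Fix $x\in\mathcal B$ and omit it from the notation. Observe that $\zeta\le1/11$, $z_t\in[-3,1]$, $m\zeta^2\ge1$ and $m\lambda\ge1$. In particular, all weights are positive. By (2), $\max_I\sum_{t\in I}(\widehat Q-f_t)=m\lambda$, that is,

$$\sum_{t=1}^m(\widehat Q-f_t)_+=m\lambda.\tag{3}$$

*Lemma 1 (Calibration):* We have $\sum_tu_tz_t\ge-1$. Moreover, for every grid level $c$,

$$\sum_{t:f_t\le c}z_t\le10m\zeta .$$

*Proof:* Let $W_t=\sum_cw_t(c)$ and $\tilde u_t=\sum_{c\ge f_t}w_t(c)$, so that $W_{t+1}-W_t=\zeta\tilde u_tz_t$. Either $u_t=\tilde u_t$, or $u_t=1<\tilde u_t$ and $z_t<0$. In both cases $u_tz_t\ge\tilde u_tz_t$. Summing gives $\sum_tu_tz_t\ge-W_1/\zeta=-1$.

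The weight $w_t(c)$ increases only when $f_t\le c$ and $z_t>0$. In that case $u_t<1/2$, so $w_t(c)<1/2$ and $w_{t+1}(c)\le1$. Hence $w_{m+1}(c)\le1$. Using $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we get

$$\zeta\sum_{t:f_t\le c}z_t-9m\zeta^2\le\log\frac{w_{m+1}(c)}{w_1(c)}\le\log\frac J\zeta\le m\zeta^2.\qquad\blacksquare$$

*Lemma 2 (Bellman inequality):* Let $e_t=\mathcal Tf_t-g_t+2u_t$. Then

$$\mathcal T\widehat Q-\widehat Q\le\zeta+\frac1{4m\zeta}\sum_{t=1}^me_t^2 .$$

*Proof:* Let $c$ be the smallest grid level with $c\ge\min\{\widehat Q,1\}$, and let $I=\{t:f_t\le c\}$. This set contains every $t$ with $f_t<\widehat Q$, so it is nonempty by (3). Each of its members satisfies $f_t\le\widehat Q+\zeta$. Therefore (3) gives

$$\sum_{t\in I}(f_t-\widehat Q)\le-m\lambda+|I|\zeta.$$

Using this same set $I$ in (2) at the next state gives $|I|V_{\widehat Q}(s')\le m\lambda+\sum_{t\in I}V_{f_t}(s')$ for every $s'$. It follows that

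$$|I|\,\mathcal T\widehat Q\le\gamma m\lambda+\sum_{t\in I}\mathcal Tf_t.$$

Now $\mathcal Tf_t=f_t+z_t+e_t$ and $(1-\gamma)\lambda=11\zeta$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$\mathcal T\widehat Q-\widehat Q\le\zeta+\frac{\sum_{t\in I}e_t-m\zeta}{|I|}\le\zeta+\sqrt{\frac{\sum_te_t^2}{|I|}}-\frac{m\zeta}{|I|}.$$

Maximizing the last expression over the value of $|I|^{-1/2}$ proves the claim. ■

*Lemma 3 (Bonus):* We have

$$\sum_t(\ell_t-f_t)_+\le3m\lambda,\qquad\sum_t(\ell_t-f^*)_+\ge\frac m2(\widehat Q-f^*)_+ .$$

*Proof:* Since $(\ell_t-f_t)_+=\ell_t-\ell_{t+1}+2\lambda$ and $\ell_{m+1}\ge2\lambda$, the first sum is at most $1+2m\lambda\le 3m\lambda$.

For the second bound, note that $\widehat Q\le1+\lambda<\ell_1$. Unrolling the recursion shows that $\ell_t<\widehat Q$ only if $f_i+2\lambda(t-i)<\widehat Q$ for some $i<t$. A given $i$ accounts for at most $(\widehat Q-f_i)_+/(2\lambda)$ such rounds $t$. By (3), there are at most $m/2$ such rounds in total. In all other rounds $\ell_t\ge\widehat Q$. ■

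### C. USING THE TWO MINIMIZATIONS

Write $\mathbb E$ for expectation over a fresh tuple and $\mathbb E_b$ for the average over the relevant block. In addition to the pairs $(h_{t,f},\phi_{t,f})$, define for $g\in\mathcal G$

$$h'_{t,g}=2(g-\mathcal Tf_t)(x)\,\big(r+\gamma V_{f_t}(s')-\mathcal Tf_t(x)\big),\qquad\phi'_{t,g}=(g-\mathcal Tf_t)^2(x).$$

*Lemma 4:* With probability at least $1-\delta$, for all $t$, every pair $(h_{t,f},\phi_{t,f})$ on $D_t$ and every pair $(h'_{t,g},\phi'_{t,g})$ on $D_t'$ satisfies

$$\mathbb Eh-\tfrac32\mathbb E\phi-\zeta^2\le\mathbb E_b[h-\phi]\le\mathbb Eh-\tfrac12\mathbb E\phi+\zeta^2.\tag{4}$$

*Proof:* See the Appendix. ■

We work on this event for the rest of the section.

*Lemma 5:* $\mathbb E(\mathcal T\widehat Q-\widehat Q)_+\le88\zeta$ and $\mathbb E(\widehat Q-f^*)_+\le704H\zeta$.

*Proof:* Observe that $\mathbb Eh'_{t,g}=0$ and

$$\mathbb E_b[h'_{t,g}-\phi'_{t,g}]=\mathcal L_{D_t'}(\mathcal Tf_t,f_t)-\mathcal L_{D'_t}(g,f_t).$$

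Since $g_t$ maximizes this quantity, (4) gives

$$\|g_t-\mathcal Tf_t\|^2_{2,\mu}\le3\epsilon_{\mathcal F,\mathcal G}+4\zeta^2\le7\zeta^2.\tag{5}$$

Next, compare $f_t$ with $f^*$ in the call to $\mathcal F$. Using (4), and the inequality $uy-u^2/2\le y^2/2$ with $y=\mathcal Tf^*-f^*$, we get

$$\mathbb E[u_t(\mathcal Tf_t-f_t)]-\tfrac32\mathbb Eu_t^2-\tfrac{3\theta}2\mathbb E(\ell_t-f_t)_+\le3\zeta^2-\tfrac\theta2\mathbb E(\ell_t-f^*)_+ .$$

The first integrand satisfies

$$u_t(\mathcal Tf_t-f_t)=u_tz_t+2u_t^2+u_t(\mathcal Tf_t-g_t)\ge u_tz_t+\tfrac74u_t^2-(\mathcal Tf_t-g_t)^2 .$$

Substitute this, average over $t$, and apply (5) and Lemmas 1 and 3. The result is

$$\frac1{4m}\sum_t\mathbb Eu_t^2+\frac\theta4\mathbb E(\widehat Q-f^*)_+\le10\zeta^2+\frac1m+\frac92\theta\lambda\le16\zeta^2 .$$

Thus $\mathbb E(\widehat Q-f^*)_+\le64\lambda=704H\zeta$ and $\frac1m\sum_t\mathbb Eu_t^2\le64\zeta^2$. The latter bound and (5) give

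$$\frac1m\sum_t\mathbb Ee_t^2\le(16+\sqrt7)^2\zeta^2\le348\zeta^2.$$

Lemma 2 now yields the first claim. ■

### D. PROOF OF THEOREM 1

Let $\|f\|_+=\sup_\nu\mathbb E_\nu f_+$, where $\nu$ ranges over admissible distributions. We have

$$(\mathcal Tf-\mathcal Tf')(x)\le\gamma\,\mathbb E_{s'\sim P(x)}(f-f')(s',\pi_f(s')).$$

Taking one more step preserves admissibility, so $\|\mathcal Tf-\mathcal Tf'\|_+\le\gamma\|f-f'\|_+$. Together with Assumption 2 and Lemma 5, this gives

$$\|Q^*-\widehat Q\|_+\le H\|\mathcal T\widehat Q-\widehat Q\|_+\le88CH\zeta,$$

$$\|\widehat Q-Q^*\|_+\le\|\widehat Q-f^*\|_++H\|f^*-\mathcal Tf^*\|_+\le(704C+\sqrt{2C})H\zeta .$$

The sum of these bounds is at most $800CH\zeta$, which proves the first claim.

For the second claim, let $\widehat\pi=\pi_{\widehat Q}$ and $\pi^*=\pi_{Q^*}$. Telescoping along a trajectory of $\widehat\pi$ gives

$$v^*-v^{\widehat\pi}=\sum_{i\ge1}\gamma^{i-1}\mathbb E\big[Q^*(s_i,\pi^*(s_i))-Q^*(s_i,\widehat\pi(s_i))\big].$$

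Since $\widehat\pi$ is greedy for $\widehat Q$, each expectation is at most $\|Q^*-\widehat Q\|_++\|\widehat Q-Q^*\|_+$. Summing the series completes the proof. ■

## V. PROOF OF THEOREM 2

### A. PROOF OUTLINE

We start from a small MDP in which the agent keeps paying penalties until it makes $k$ correct decisions in a row. On it we build a random Q function that looks almost Bellman consistent from single transitions, yet carries no information about the correct decisions. We then combine $N$ independent copies and alter the dynamics so that one copy really is almost Bellman consistent. Each of the other copies can be refuted only by its own element of $\mathcal G$.

The use of unreachable states to conceal reachable ones comes from [14]. The fact that single transitions can conceal Bellman residuals is also used in [6].

For convenience we allow negative rewards and values. Adding $1/(2H)$ to all rewards and $1/2$ to all functions restores the normalization of Section II. Set

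$$k=\lceil\log_2(8H)\rceil,\quad L=\lceil2\log_2(4CH)\rceil,\quad\tau=6L,\quad\kappa=2k+2\tau+2,$$

$$B=k(4\tau+5)+1,\qquad\beta=\frac{4B}C,\qquad A=\min\Big\{\frac1{8H},\ CH\sqrt{\frac\epsilon{9kB}}\Big\}.$$

Then $\kappa=O(\Lambda)$ and $kB=O(\Lambda^3)$. For $K$ large, the hypotheses imply $H\ge4\kappa$, $\gamma^\kappa\ge1/2$, $k\beta\le1/2$ and $N\beta^k\ge64$.

### B. THE BASE MDP AND A RANDOM Q FUNCTION

The base MDP is deterministic. Its stage $i\in[k]$ has the transitions

$$\mathsf b_i\to\mathsf d_i,\qquad\mathsf d_i\xrightarrow{+1}\mathsf b_{i+1},\qquad\mathsf d_i\xrightarrow{-1}\mathsf c_i\to\mathsf e_{i,\tau},$$

$$\mathsf e_{i,t}\xrightarrow{a}\mathsf e_{i,t}^a\to\mathsf e_{i,t-1}\quad(t\in[\tau],\ a=\pm1),\qquad\mathsf e_{i,0}\to\mathsf b_1 .$$

An unlabeled arrow is the only action at its state, and $\mathsf b_{k+1}$ is absorbing. The reward at $\mathsf c_i$ is $-A_i$, where $A_i=A\gamma^{2(k-i)}$. All other rewards are zero. Let $\mathcal T_0$ and $q^\circ$ be the Bellman operator and the optimal Q function of this MDP.

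The states $\mathsf e$ use repeated maximization to turn an extremely rare overestimate into a typical one. Let $X\in\{0,\dots,L\}$ have $\mathbb P(X=x)\propto2^{-x}$, and define

$$F_t(x)=\mathbb P\big(x+\mathrm{Bin}(t,1/3)\ge L\big).$$

Consider the two partitions of $\{0,\dots,L\}$ given by $\{0,1\},\{2,3\},\dots$ and $\{0\},\{1,2\},\dots$, and index them by $a=\pm1$. Let $F_t^a(x)$ be the mean of $F_t(X)$ given that $X$ lies in the block of $x$ in partition $a$. We claim that

$$\max_aF_t^a(x)=F_{t+1}(x).\tag{6}$$

For $x<L$, one of the two blocks is $\{x,x+1\}$, with mean $\frac23F_t(x)+\frac13F_t(x+1)=F_{t+1}(x)$. The other mean is no larger, because $F_t$ is nondecreasing. For $x=L$, one block is $\{L\}$ and both sides equal $1$. This proves (6). Chebyshev's inequality also gives $F_\tau\ge1/2$.

A *seed* $\omega=(\sigma_1,\dots,\sigma_k,X)$ has independent coordinates. Each $\sigma_i$ equals $1$ or $-1$ with probability $\beta$ each, and equals $0$ otherwise. Let $p$ be the law of $\omega$. Put

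$$\chi_i=\mathbf 1\{\sigma_l=-1\text{ for some }l<i\},\qquad\xi_i=\mathbf 1\{\chi_i=0,\ \sigma_i\ne1\},\qquad A_i'=\frac{A_i}{\gamma^{2\tau+1}\mathbb EF_\tau(X)}\le4A .$$

Define $q_\omega$ at the single-action states by

$$q_\omega(\mathsf b_i)=-A_{i-1}\chi_i,\qquad q_\omega(\mathsf c_i)=-A_i(1-\xi_i),$$

$$q_\omega(\mathsf e_{i,0})=\xi_iA_i'\mathbf 1\{X=L\},\qquad q_\omega(\mathsf e^a_{i,t})=\xi_iA_i'\gamma^{2t-1}F^a_{t-1}(X).$$

At a two-action state $y$, let $q_\omega(y,a)$ be $\gamma$ times the value of $q_\omega$ at the successor. In particular,

$$q_\omega(\mathsf d_i,a)=-\gamma A_i\mathbf 1\{\chi_i=1\text{ or }\sigma_i=-a\}.\tag{7}$$

All values lie in $[-A,4A]$. If $\sigma_1=\dots=\sigma_k=1$, then $q_\omega=q^\circ$.

*Lemma 6:* Let $\bar q_\omega(y,a)=\mathbb E[\mathcal T_0q_\omega(y,a)\mid q_\omega(y,\cdot)]$. Then $\bar q_\omega=q_\omega$, except that $\bar q_\omega(\mathsf e_{i,0})=0$ and $\bar q_\omega(\mathsf b_{k+1})=\gamma q_\omega(\mathsf b_{k+1})$.

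*Proof:* We have $\mathcal T_0q_\omega=q_\omega$ at two-action states by definition, and at $\mathsf b_1,\dots,\mathsf b_k$ by (7). By (6),

$$V_{q_\omega}(\mathsf e_{i,t})=\xi_iA_i'\gamma^{2t}F_t(X).$$

At $\mathsf e^a_{i,t}$, the mean of $\mathcal T_0q_\omega$ given $\xi_i$ and the block of $X$ in partition $a$ is therefore $q_\omega$. At $\mathsf c_i$, its mean given $\xi_i$ is $-A_i+\xi_iA_i=q_\omega$. The tower property gives the claim at these states. The two exceptions follow from $q_\omega(\mathsf b_1)=0$ and from the self-loop at $\mathsf b_{k+1}$. ■

For a state $y$ with stage index $i\le k$, let $E_y=\{\chi_i=0,\sigma_i=1\}$, so that $p(E_y)\ge\beta/2$. For the absorbing state, let $E_y=\{\chi_{k+1}=0\}$, so that $p(E_y)\ge1/2$. The definitions show that

$$\text{on }E_y:\quad q_\omega=q^\circ\text{ at }y\text{ and at its successors},\qquad\mathcal T_0q_\omega(y,\cdot)=\bar q_\omega(y,\cdot)=q^\circ(y,\cdot).\tag{8}$$

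### C. THE HARD INSTANCES

The states are an initial state $s_0$, with one action and zero reward, and all tuples

$$s=(y,\omega_1,\dots,\omega_N,\alpha,\iota).$$

Here $y$ is a base state, $\alpha=\pm1$ is a sign, and $\iota\in[M]$ is a tag, with $M$ chosen below. Action sets and rewards are those of $y$. At a two-action state, action $a$ executes the base action $\tilde a=\alpha a$. At other states $\tilde a=a$. For $j\in[N]$, define functions that vanish at $s_0$ by

$$f^j(s,a)=q_{\omega_j}(y,\tilde a),\qquad g^j(s,a)=\mathcal T_0q_{\omega_j}(y,\tilde a),\qquad\bar g^j(s,a)=\bar q_{\omega_j}(y,\tilde a).$$

Let $\mathcal F=\{f^j\}_{j\in[N]}$, $\mathcal G_0=\{g^j,\bar g^j\}_{j\in[N]}$ and $\mathcal G_j=\mathcal G_0\setminus\{g^j\}$. All helper classes break ties by one fixed order on $\mathcal G_0$.

In every transition, $y$ moves to its base successor $y'$, and $\alpha$ and $\iota$ are redrawn uniformly. The seeds evolve as follows.

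- In the reference MDP $\mathcal M_0$, the state $s_0$ leads to $y'=\mathsf b_1$ with i.i.d. seeds, and the seeds never change afterwards.
- In $\mathcal M_j$, $j\in[N]$, only the $j$th seed behaves differently. If $s=s_0$ or $\omega_j\in E_y$, its next value is drawn from $p(\cdot\mid E_{y'})$. Otherwise it is drawn from $p$ conditioned on $\{\omega\notin E_y,\ q_\omega(y,\cdot)=q_{\omega_j}(y,\cdot)\}$.

The distribution $\mu$ is the same for all these MDPs. It gives mass $2/C$ to the absorbing base state. It divides the rest equally among the $B$ remaining pairs, namely $s_0$ and the other base state-action pairs. Under $\mu$, the seeds are i.i.d. with law $p$, and $\alpha$ and $\iota$ are independent and uniform.

*Lemma 7:* For $j\in[N]$, the instance $(\mathcal M_j,\mu,\mathcal F,\mathcal G_j)$ satisfies Assumption 2, $\epsilon_{\mathcal F,\mathcal G_j}=0$ and $\epsilon_{\mathcal F}\le\epsilon$.

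*Proof:* Along any trajectory, the seeds other than the $j$th are drawn once. The $j$th seed is freshly drawn from $p(\cdot\mid E_y)$ on each arrival at $y$. At any time and under any policy, a state $s\ne s_0$ thus has probability at most

$$\frac1{2M}\,p(\omega_j\mid E_y)\prod_{l\ne j}p(\omega_l).$$

The density ratio is at most $2B\cdot2/\beta=C$ at nonabsorbing states, at most $(C/2)\cdot2=C$ at absorbing states, and at most $2B\le C$ at $s_0$.

For $l\ne j$ we have $\mathcal Tf^l=g^l$. We claim that $\mathcal Tf^j=\bar g^j$. Both sides vanish at $s_0$, and (8) gives the claim when $\omega_j\in E_y$. For the remaining case, note that $(\mathcal T_0q_\omega-\bar q_\omega)(y,\tilde a)$ has mean zero given $q_\omega(y,\cdot)$ and vanishes on $E_y$. It therefore still has mean zero when we also condition on $\omega\notin E_y$. This proves the claim, and so $\epsilon_{\mathcal F,\mathcal G_j}=0$.

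Finally, Lemma 6 gives

$$\|f^j-\bar g^j\|_{2,\mu}^2\le\frac2C\,k\beta\,\frac{A^2}{H^2}+16A^22^{-L}\le\frac{(8kB+1)A^2}{C^2H^2}\le\epsilon.\qquad\blacksquare$$

### D. BOUNDING THE SUCCESS PROBABILITY

We rename the states by a uniformly random permutation $\Pi$ that fixes $s_0$. The learner sees only renamed objects. Let $\bar r=\lfloor H/(2\kappa)\rfloor$. For $0\le j\le N$, *experiment $j$* is the following.

1) Run the learner with data from $\mathcal M_j$ and helper class $\mathcal G_j$.

2) Independently draw test states $S_{r,i}$, for $r\in[\bar r]$ and $i\in[k]$, with base state $\mathsf d_i$ and independent uniform signs $\alpha_{r,i}$ and tags. All test states share one vector of i.i.d. seeds. The exception is that, when $j\ge1$, the $j$th seed of each $S_{r,i}$ is drawn separately from $p(\cdot\mid E_{\mathsf d_i})$.

3) Sample an action from $\widehat\pi$ at each renamed test state, independently.

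Let $W$ be the event that, in some row $r$, the action at $S_{r,i}$ equals $\alpha_{r,i}$ for every $i$. For $j\ge1$, row $r$ represents the decision states of the $r$th attempt from $\mathsf b_1$. Hence the probability of $W$ is the probability that $\widehat\pi$ reaches $\mathsf b_{k+1}$ in $\mathcal M_j$ within $\bar r$ attempts.

Choose $M$ so large that the tags of the at most $2n+\bar rk$ data and test states are distinct with probability at least $15/16$. The tags are independent of the other coordinates. We condition on any fixed distinct values for them and write $\mathbb P_j$ for the resulting law of experiment $j$.

*Lemma 8:* $\mathbb P_0(W)\le\bar r2^{-k}\le1/8$.

*Proof:* Fix a row, omit its index, and condition on the data before renaming. Call $(f^l(S_i,a))_{l,a}$ the *view* $\mathsf v_i$ of $S_i$. At decision states, $g^l=\bar g^l=f^l$. Exchanging the names of two decision states that have the same stage and view and lie outside the data therefore changes neither the learner's input nor the answers to its calls.

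Since $\Pi$ is uniform, the conditional probability that the first $i$ actions equal a given string $a_{1:i}$ depends on the test states only through their views. Denote it by $\psi(a_{1:i}\mid\mathsf v_{1:i})$.

Let $\sigma_i^l$ and $\chi_i^l$ refer to the $l$th test seed. By (7), $\mathsf v_i$ is determined by $(\chi_i^l)_l$ and $(\alpha_i\sigma_i^l)_l$. The vector $(\sigma^l_i)_l$ is symmetric and independent of the earlier stages. Thus $\alpha_i$ is uniform given $\mathsf v_{1:i}$ and $\alpha_{1:i-1}$, and

$$\mathbb E\,\psi(\alpha_{1:i}\mid\mathsf v_{1:i})=\tfrac12\,\mathbb E\sum_{a=\pm1}\psi(\alpha_{1:i-1},a\mid\mathsf v_{1:i})=\tfrac12\,\mathbb E\,\psi(\alpha_{1:i-1}\mid\mathsf v_{1:i-1}).$$

The row succeeds with probability $2^{-k}$. A union bound over the rows finishes the proof. ■

In experiment $0$, let $O_j$ be the event that some call returns $g^j$. Let $Z_j$ be the event that the $j$th test seed has $\sigma_1=\dots=\sigma_k=1$.

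*Lemma 9:* For $j\in[N]$, $\mathbb P_j(W)\le\mathbb P_0(W\mid Z_j)+\mathbb P_0(O_j)$.

*Proof:* Define the *type* of a state by replacing its coordinate $\omega_j$ with $q_{\omega_j}(y,\cdot)$. The action sets, the rewards, and all functions in $\mathcal F\cup\mathcal G_j$ depend on a state only through its type.

In a data transition, the pair $(q_{\omega_j}(y,\cdot),q_{\omega_j'}(y',\cdot))$ has the same conditional law under $\mathcal M_0$ and $\mathcal M_j$, given the action and all other coordinates. Indeed, on $E_y$ both entries agree with $q^\circ$, by (8). Off $E_y$, resampling preserves the law of the seed given the first entry. After $s_0$, the second entry is always $0$.

The types of the test states in experiment $j$ also have the same law as in experiment $0$ conditioned on $Z_j$. We can therefore couple these two experiments so that all types and all data actions agree.

The tags are distinct, so exchanging corresponding states defines a type-preserving permutation $\Sigma$. Use the renaming $\Pi$ in experiment $0$ and $\Pi\circ\Sigma$ in experiment $j$. The latter is still uniform and independent of the data and test states.

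The learner now receives identical inputs in the two experiments, and the test states have identical names. With shared randomness, the two runs coincide unless a call in experiment $0$ returns $g^j$. Since $O_j$ is independent of $Z_j$, the claim follows. ■

### E. PROOF OF THEOREM 2

The events $Z_j$ are independent and have probability $\beta^k$. Therefore $Z=(N\beta^k)^{-1}\sum_j\mathbf 1_{Z_j}$ satisfies $\mathbb E_0|Z-1|\le(N\beta^k)^{-1/2}\le1/8$. By Lemma 8,

$$\frac1N\sum_j\mathbb P_0(W\mid Z_j)=\mathbb E_0[Z\mathbf 1_W]\le\frac14 .$$

The limit on calls gives $\frac1N\sum_j\mathbb P_0(O_j)\le1/16$. Apply Lemma 9 and remove the conditioning on the tags. The probability of $W$, averaged over $j\in[N]$, is then at most $1/4+1/16+1/16<1/2$.

Consequently there are a fixed $j$ and a fixed renaming for which the first $\bar r$ attempts all fail with probability at least $1/2$. Each failure costs at least $A/2$. An attempt lasts at most $\kappa$ steps, so each of these costs is discounted by a factor of at least $\gamma^{\bar r\kappa}\ge1/2$. All rewards are nonpositive and $v^*=0$. Hence

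$$\mathbb E[v^*-v^{\widehat\pi}]\ge\frac{\bar rA}8\ge\frac1{32\kappa}\min\Big\{\frac18,\ CH^2\sqrt{\frac\epsilon{9kB}}\Big\}.$$

Since $\kappa=O(\Lambda)$ and $kB=O(\Lambda^3)$, this bound and Lemma 7 prove the theorem. ■

## VI. DISCUSSION

### A. SAMPLE SIZE AND TUNING

Theorem 1 uses $\tilde O(d/\epsilon^2)$ samples. This is the dependence on $\epsilon$ obtained in [1] for the exact solution of (1), whereas sharper analyses of that solution need only order $1/\epsilon$ [3], [5], [6]. We do not claim that our sample size is optimal. Our algorithm also needs an upper bound on the two approximation errors, although it needs neither $C$ nor the behavior policy.

### B. SCOPE OF THE LOWER BOUND

Theorem 1 holds for every $\mu$ satisfying Assumption 2, including the stationary distributions considered in [1]. The instances of Theorem 2 use a nonstationary $\mu$ that puts mass on unreachable states. Whether stationarity permits a smaller factor remains open, as does the case of history-dependent output policies.

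The separate helper class matters. When $\mathcal G=\mathcal F$, FQI already achieves the dependence $\sqrt C$ [3], and nonstationary policies improve its dependence on the horizon [7], [15].

## VII. CONCLUSION

We studied what remains of the minmax guarantee when the two function classes can only be optimized separately. An alternating algorithm with $\tilde O(1/\epsilon)$ rounds achieves the amplification factor $C/(1-\gamma)^2$, the square of the factor for the exact solution. Up to logarithms, no learner can improve this factor without making a number of calls proportional to the size of the value class.

## APPENDIX: PROOF OF LEMMA 4

We use Haussler's bound [16]: a $[0,1]$-valued class of pseudo-dimension $d$ has empirical $L^1$ covering number at most $e(d+1)(2e/\rho)^d$ at radius $\rho\in(0,1]$. The symmetrization follows the offset method of [17].

Fix one block and condition on all earlier blocks. Every pair under consideration satisfies $0\le\phi\le2$ and $h^2\le4\phi$.

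*Covering.* The class $\{x\mapsto U_t(x,f(x)):f\in\mathcal F\}$ has pseudo-dimension at most $d$. To see this, suppose that finitely many of its members shatter a set at given thresholds. Since $U_t(x,\cdot)$ is monotone, each threshold can be replaced by a threshold on $f(x)$ that separates the same members. So $\mathcal F$ shatters the set as well.

The pair $(h_{t,f},\phi_{t,f})$ is a Lipschitz function of $U_t(x,f(x))$, $f(x)$ and $V_f(s')$. The pair $(h'_{t,g},\phi'_{t,g})$ is a Lipschitz function of $g(x)$. The Lipschitz constants are absolute. Therefore, on any $2b$ tuples, either family is covered by at most $\mathcal N$ of its own members to accuracy $1/b$ in the empirical mean of $|h-\tilde h|+|\phi-\tilde\phi|$, where $\log\mathcal N\le Kd\log(2b)$.

*Symmetrization.* Let $\psi$ be either $h-\frac54\phi$ or $\frac34\phi-h$. In both cases $\psi^2\le16\phi$. Define

$$Y=b\sup_{(h,\phi)}\big[(\mathbb E-\mathbb E_b)\psi-\tfrac14(\mathbb E+\mathbb E_b)\phi\big].$$

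Let $o_1,\dots,o_b$ be the block, $o'_1,\dots,o'_b$ an independent copy, and $\varsigma_i$ independent uniform signs. Jensen's inequality and symmetry give

$$\mathbb Ee^{Y/64}\le\mathbb E\sup_{(h,\phi)}\exp\Big(\frac1{64}\sum_i\Big[\varsigma_i\big(\psi(o_i')-\psi(o_i)\big)-\frac{\phi(o_i)+\phi(o_i')}4\Big]\Big).$$

Passing to the cover changes the sum by at most $3$. For a fixed member of the cover, $(\psi(o_i')-\psi(o_i))^2\le32(\phi(o_i)+\phi(o_i'))$. Since $\cosh y\le e^{y^2/2}$, its expectation over the signs is at most $1$. Hence $\mathbb Ee^{Y/64}\le\mathcal Ne^{3/64}$.

Apply Markov's inequality and a union bound over the two choices of $\psi$ and the $2m$ blocks. With probability at least $1-\delta$, in every case

$$\frac Yb\le\frac{3+64\log(4m\mathcal N/\delta)}b .$$

The right-hand side is at most $\zeta^2$ once $b\ge K\zeta^{-2}(d\log(d/\zeta)+\log(1/\delta))$, which the condition on $n$ ensures. The two choices of $\psi$ give the two inequalities in (4). ■

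## REFERENCES

[1] J. R. Regatti and A. Gupta, "Finite sample analysis of minmax variant of offline reinforcement learning for general MDPs," *IEEE Open J. Control Syst.*, 2022, doi: 10.1109/OJCSYS.2022.3198660.

[2] R. Munos and C. Szepesvári, "Finite-time bounds for fitted value iteration," *J. Mach. Learn. Res.*, vol. 9, pp. 815–857, 2008.

[3] J. Chen and N. Jiang, "Information-theoretic considerations in batch reinforcement learning," in *Proc. Int. Conf. Mach. Learn.*, 2019.

[4] A. Antos, C. Szepesvári, and R. Munos, "Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path," *Mach. Learn.*, vol. 71, pp. 89–129, 2008.

[5] T. Xie and N. Jiang, "Q* approximation schemes for batch reinforcement learning: A theoretical comparison," 2020, *arXiv:2003.03924*.

[6] Y. Duan, C. Jin, and Z. Li, "Risk bounds and Rademacher complexity in batch reinforcement learning," 2021, *arXiv:2103.13883*.

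[7] S. Xi and T. Xie, "Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation," 2026, *arXiv:2612.22753*.

[8] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal, "Bellman-consistent pessimism for offline reinforcement learning," 2021, *arXiv:2106.06926*.

[9] E. Hazan and T. Koren, "The computational power of optimization in online learning," in *Proc. ACM Symp. Theory Comput.*, 2016.

[10] D. P. de Farias and B. Van Roy, "The linear programming approach to approximate dynamic programming," *Oper. Res.*, vol. 51, pp. 850–865, 2003.

[11] D. P. Foster and R. V. Vohra, "Asymptotic calibration," *Biometrika*, vol. 85, pp. 379–390, 1998.

[12] L. van der Laan and N. Kallus, "Bellman calibration for V-learning in offline reinforcement learning," 2025, *arXiv:2512.23694*.

[13] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Mach. Learn.*, vol. 66, pp. 321–352, 2007.

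[14] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu, "Offline reinforcement learning: Fundamental barriers for value function approximation," 2021, *arXiv:2111.10919*.

[15] B. Scherrer and B. Lesner, "On the use of non-stationary policies for stationary infinite-horizon Markov decision processes," in *Proc. Adv. Neural Inf. Process. Syst.*, 2012.

[16] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, pp. 217–232, 1995.

[17] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *Proc. Conf. Learn. Theory*, 2015.
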